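# Hit your stride: Can a CNN be trained without striding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Lucey showed that a strided CNN can be rewritten as a unit-stride network with more channels, in which the stride survives only as weight sharing. They suggested that this sharing helps training. We prove that it can make the difference between polynomial and exponential sample complexity. On a task with $d$ inputs, a strided network trained by stochastic gradient descent (SGD) learns from $\mathrm{poly}(d)$ samples. Its non-striding version represents the same function but needs $e^{\Omega(d)}$ samples.

The lower bound uses no hardness assumption. It holds for any depth, activation, loss, batch size and step size, provided that parameters $\times$ bits of precision $\times$ epochs is at most $cd^3$. Here epochs use a fixed order and round-off is modeled as a tiny isotropic perturbation. A second version, with a smaller budget, covers ordinary rounding and optimizers such as Adam.

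The main tool is a memory–sample bound for learning in many passes. It also shows that learning an $n$-bit parity in $q$ passes needs $\Omega(n^2/q)$ bits of memory or $2^{\Omega(n)}$ samples.

## 1. Introduction

Most convolutional networks reduce resolution by striding. Kong and Lucey [1] proved that a trained network does not need it. If the input is reshaped so that neighboring pixels become channels, every strided convolution becomes a unit-stride convolution with some weights tied. Releasing the ties gives their *non-striding architecture*, which is at least as expressive as the original.

They expected the larger search space to make training harder, but left this unproved. In their experiment the non-striding network was slightly more accurate. So can a network simply be trained in its non-striding form? In general it **cannot**.

The difficulty is that the obstacle is neither expressive nor statistical. The non-striding network contains the strided one and has polynomially many parameters, so exhaustive search would learn from polynomially many samples. An exponential lower bound must come from the training process, and the dynamics of SGD on a deep network are largely out of reach.

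We use only two facts about training. The first is symmetry. Once the weights are untied, SGD cannot tell the target from its rotations, so it must be able to learn all of them. The second is limited memory. SGD retains nothing about past samples except its weights and optimizer state. We show that the rotations of a simple convolutional target cannot be learned with less than about $d^3$ bits, unless the number of samples is exponential. The non-striding network has only about $d^2$ weights.

**Contributions:**

- We show that SGD learns the filter of a strided ReLU convolution, followed by pooling and a cosine, from polynomially many samples and from any initialization (Theorem 1).
- We show that non-striding networks need exponentially many samples for this task, and for every task in which the ReLU feature is replaced by a continuous non-quadratic one (Theorem 2). For fully connected networks the memory threshold $d^3$ is optimal, up to logarithms, among procedures with this symmetry.
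- We prove a general memory–sample bound in which $q$ passes weaken the memory bound by only a factor $q$ (Theorem 3).

## 2. Related Work

The standard way to separate convolutional from fully connected networks is the equivariance argument of Ng [2]. Li, Zhang and Arora [3] used it to obtain a gap of $O(1)$ against $\Omega(d^2)$ samples. Wang and Wu [4] and Lahoti et al. [5] proved polynomial gaps that distinguish locality from weight sharing; see also Mori and Weber [6]. Equivariance alone cannot give much more than $d^2$ for Lipschitz targets (Section 7).

Larger gaps are known for idealized gradient methods. Malach and Shalev-Shwartz [7] obtained a superpolynomial gap by bounding population gradients. Abbe and Boix-Adserà [8] treated noisy population gradient descent, and treated SGD under a cryptographic assumption. Periodic targets are a familiar source of hardness in such models [9]. Recently, Barzilai and Shamir [10] explained why these models need not describe SGD, and analyzed one-pass SGD directly. Their general theorem assumes a narrow first layer and well-conditioned gradients. Their unconditional result on periodic targets concerns two-layer networks with the correlation loss.

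Memory–sample bounds begin with Raz's theorem that one-pass parity learning needs quadratic memory or exponentially many samples [11]. It was extended to nearly orthogonal classes in [12, 13], and such bounds were connected to gradient methods in [14, 15]. Several passes proved much harder. Garg, Raz and Tal [16] obtained memory $\Omega(n^{3/2})$ or $2^{\Omega(\sqrt n)}$ samples for two passes. Lyu, Tal, Wu and Yang [17] obtained tight bounds for any constant number of passes. We know of no earlier bound of this kind for polynomially many passes.

We take from [12, 13] the ideas of truncating large values and tracking a high moment, and from [16] the idea of running passes in parallel. What we add is to truncate likelihood ratios against a null distribution, restarting at every position. One threshold then serves all passes.

## 3. Prerequisite: Training as a Streaming Computation

The input $x=(x_1,\dots,x_n)$ consists of $n$ disjoint patches $x_p\in\mathbb R^s$. All $d=sn$ coordinates are independent standard Gaussians. The patch size $s\ge2$ is fixed; a $2\times2$ filter with stride two has $s=4$. Constants $c,C>0$ may depend on $s$ and on the feature $\psi$ below. We write $\langle f,h\rangle=\mathbb E f(x)h(x)$.

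**Definition 1 (Pooled task).** For a continuous feature $\psi:\mathbb R^s\to\mathbb R$, let
$$f_\psi(x)=\cos\Big(\sum_{p=1}^n\psi(x_p)\Big).$$
The label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid x]=f_\psi(x)$. The *advantage* of a predictor $h:\mathbb R^d\to[-1,1]$ is $\mathbb E[yh(x)]=\langle h,f_\psi\rangle$.

A classifier with advantage $a$ has accuracy $(1+a)/2$. We call $\psi$ *non-quadratic* if it is not a polynomial of degree at most two. We call it *coupled* if it has a nonzero mixed difference in two distinct coordinates.

Our strided network, with a unit filter $w\in\mathbb R^s$, is
$$f_w(x)=\cos\Big(\sum_{p=1}^n\mathrm{ReLU}(w\cdot x_p)\Big).\tag{1}$$
Its feature is non-quadratic, and is coupled if $w$ has two nonzero entries. We view (1) as a strided convolution, a ReLU, a strided pooling layer that sums blocks of $S$ patches, a global sum and a cosine.

The construction of [1] reshapes the input into $N=n/S$ positions $X_1,\dots,X_N$, each with
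$$D=sS$$
channels. The first layer becomes a unit-stride convolution $X_i\mapsto WX_i$ with $W\in\mathbb R^{S\times D}$. The strided network is the case $W=I_S\otimes w^\top$. If $S=n$, then $D=d$ and the new network is fully connected.

**Definition 2 (Non-striding network).** A network is *non-striding* if it reads its input only through $WX_1,\dots,WX_N$, where $W$ is a trainable matrix with $D$ columns. The number of rows of $W$ and all later layers are arbitrary.

Larger kernels on the reshaped input are included by stacking their taps into $W$.

**Definition 3 (Training procedure).** A procedure with $q$ *epochs* reads $T$ independent samples $q$ times, in the same order. It has a random seed, which determines its initial state. At each step it draws a new state from a distribution depending on the seed, the step number, the current state and the current sample. The seed and the final state determine the predictor.

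The procedure has *memory $B$*, an integer, if each of these distributions has density at most $2^B$ with respect to a probability measure depending only on the seed and the step number.

Any procedure with $2^B$ states has memory $B$. Mini-batch and full-batch methods fit the definition by keeping a gradient accumulator in the state.

An orthogonal matrix $U\in O(D)$ acts on inputs by $Ux=(UX_1,\dots,UX_N)$.

**Definition 4 (Equivariance).** A procedure is *equivariant* under a group $\mathcal G\subseteq O(D)$ if, for every data set and every $U\in\mathcal G$, replacing each input $x$ by $U^\top x$ changes the law of the predictor $h$ to that of $h\circ U$.

**Property 1.** *Train a non-striding network on per-example losses, storing $P$ numbers in total. Initialize $W$ independently of the other parameters, which may be trained by any gradient-based optimizer.*

*(a) Perturbed arithmetic. Initialize the rows of $W$ independently from a rotation-invariant law. Train $W$ by SGD, with any momentum, weight decay, norm clipping or row normalization. After each step, project the state onto the ball of radius $2^b$ and add a uniform random vector of norm at most $2^{-b}$. This procedure is $O(D)$-equivariant and has memory $(2b+1)P$.*

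*(b) Rounded arithmetic. Initialize $W$ with exchangeable columns. Train it as above, or by an entrywise optimizer such as Adam. After each step, round every stored number to $b$ bits by a common rule. This procedure is equivariant under permutation matrices and has memory $bP$.*

*Proof.* We follow [2, 3]. Replace $x$ by $U^\top x$ and $W$ by $WU$. No activation changes, and the gradient with respect to $W$ is multiplied on the right by $U$. Multiply the optimizer buffers of $W$ by $U$ as well. In either case this map preserves the initial law and commutes in law with every listed operation.

In (a), the new state is uniform on a ball of radius $2^{-b}$ inside the fixed ball of radius $2^b+2^{-b}$. The ratio of their volumes is at most $2^{(2b+1)P}$. In (b), there are at most $2^{bP}$ states. ∎

**Property 2.** *A procedure with memory $B$ can be simulated, except with probability $qT\exp(-2^B)$, by a random mixture of deterministic procedures with $2^{2B}$ states.*

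*Proof.* For each step, add to the seed $2^{2B}$ independent candidates from the reference measure, and as many uniform variables. Use rejection sampling and store only the index of the first accepted candidate. Each is accepted with probability $2^{-B}$, so all are rejected with probability at most $\exp(-2^B)$. In that case store any index. ∎

## 4. Training with Stride

We train (1) with the hinge loss, which equals $1-yf_w(x)$ because $|f_w|\le1$. With $P_w=I-ww^\top$, one step of SGD on the sphere is
$$w\leftarrow\frac{w+\eta\xi}{|w+\eta\xi|},\qquad \xi=y\,P_w\nabla_wf_w(x).\tag{2}$$
To allow for round-off, the result may be replaced by any unit vector within distance $\eta^3$.

**Theorem 1.** *Let $n$ be large and let the target be $f_{w^*}$, for any unit vector $w^*$. Run (2) on fresh samples from any initial filter, with $\eta=n^{-2s-7}$, for any $T\ge n^{6s+14}$ steps. With probability at least $1-1/n$, the final filter satisfies $\mathbb E_x(f_w-f_{w^*})^2\le1/n$.*

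*Proof.* Put $\mu=w\cdot w^*$, $\delta=1-\mu$ and $u=n\delta$. Write $z_+=\mathrm{ReLU}(z)$.

**The mean of a step.** Let $z,z'$ be standard Gaussians with correlation $\mu$, and put $A_\pm(\mu)=\mathbb E e^{i(z_+\pm z'_+)}$. Then
$$\langle f_w,f_{w^*}\rangle=R(\mu):=\tfrac12\mathrm{Re}\big(A_-(\mu)^n+A_+(\mu)^n\big),\qquad \mathbb E\xi=R'(\mu)(w^*-\mu w).$$
If $\gamma_j$ are the orthonormal Hermite coefficients of $e^{iz_+}$, then $A_-=\sum|\gamma_j|^2\mu^j$ and $A_+=\sum\gamma_j^2\mu^j$. The derivative of $e^{iz_+}$ is $ie^{iz}1_{z>0}$. Hence $\sum j|\gamma_j|^2=\frac12$ and $|\gamma_1|\ge\mathbb E[1_{z>0}\cos z]>0$. In particular $|A_\pm'|\le\frac12$ and $|R'|\le n/2$.

By compactness, $|A_+|$ is bounded away from one on $[-1,1]$, and so is $|A_-|$ on $[-1,0]$. Indeed, in these ranges the phase is not almost surely constant modulo $2\pi$. For $\mu\ge0$ we have $A_-'\ge|\gamma_1|^2$ and $A_-\ge1-\delta/2$. Therefore
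$$R'\ge-e^{-cn}\ \text{ everywhere},\qquad R'\ge cn\ \text{ when }u\le1.\tag{3}$$

**The second moment.** Let $z_p=w\cdot x_p$ and $\Sigma=\sum_p(z_p)_+$, and let $n_+$ count the positive $z_p$. Then
$$\xi=-y\sin(\Sigma)\sum_{p:\,z_p>0}P_wx_p .$$
Given the $z_p$, the last sum has law $\mathcal N(0,n_+P_w)$. Since $y^2=1$, we get $\mathbb E|\xi|^3\le Cn^{3/2}$ and
$$\mathbb E\xi\xi^\top=\sigma^2P_w,\qquad \sigma^2=\tfrac12\mathbb E\big[n_+(1-\cos2\Sigma)\big]=\tfrac n4+O(e^{-cn}).$$

**A Lyapunov function.** Define
$$\Phi(\delta)=\int_0^{n\delta}t(1+t)^{-2s-2}\,dt .$$
Then $\Phi\le\min(1,u^2)$, and its first three derivatives are $O(n^3)$. Before round-off, a step changes $\mu$ by
$$\eta\,\xi\cdot w^*-\tfrac12\mu\eta^2|\xi|^2+O(\eta^3|\xi|^3),$$
and by no more than $2\eta|\xi|$. We apply Taylor's formula and $1-\mu^2=\delta(1+\mu)$. Including round-off, the expected change of $\Phi$ is
$$\Phi'\cdot\Big(-\eta R'\delta(1+\mu)+\frac{\eta^2\sigma^2}{2}H\Big)+O(\eta^3n^{9/2}),\tag{4}$$
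where
$$H=(s-1)\mu+(1+\mu)\Big(1-\frac{(2s+2)u}{1+u}\Big).$$

If $u\ge1$, then $H\le-s-\mu\le-1$ and $\Phi'\ge cn^{-2s}$. By (3), the main term of (4) is at most $-c\eta^2n^{1-2s}$.

If $u\le1$, then $H\le s+1$ and $cnu\le\Phi'\le nu$. The main term is at most
$$-c\eta nu^2+C\eta^2n^2u\le-\tfrac c2\eta nu^2+C'\eta^3n^3 .$$

In both cases the expected change is at most $-\lambda\Phi+C\eta^3n^{9/2}$, with $\lambda=c\eta^2n^{1-2s}$. After $T$ steps,
$$\mathbb E\Phi\le e^{-\lambda T}+C\eta n^{2s+7/2}\le C'n^{-7/2}.$$
Since $\Phi\ge cn^{-2}$ when $u\ge1/n$, Markov's inequality gives $u<1/n$ with probability at least $1-1/n$. Finally, $\mathbb E_x(f_w-f_{w^*})^2=2(R(1)-R(\mu))\le u$. ∎

The trained network has advantage $\frac12-o(1)$, since $R(1)\to\frac12$. The loss is almost flat away from a small well around $w^*$. SGD finds the well through its own sampling noise, because the search takes place in only $s$ dimensions.

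## 5. Training without Stride

We now show that the untied network has no comparable way to find the target.

**Theorem 2.** *Consider either of the following cases.*

*(a) The feature $\psi$ is non-quadratic, $\mathcal G=O(D)$, and $\Delta=D^2$.*

*(b) The feature $\psi$ is coupled, $\mathcal G$ is the group of permutation matrices, and $\Delta=D\log D$.*

*Put $\Lambda=\min(d,\Delta)$. There is $c>0$ such that the following holds for all large $D$. If a $\mathcal G$-equivariant procedure has memory $B\ge\log_2d$ and runs for $q$ epochs on $T$ samples of the pooled task, where*
$$qB\le c\,\Delta\Lambda\qquad\text{and}\qquad T\le e^{c\Lambda},$$
*then its expected advantage is at most $e^{-c\Lambda}$.*

For a fully connected network, case (a) says that $qB\le cd^3$ forces $e^{cd}$ samples.

*Proof.* For $U\in\mathcal G$ put $f_U=f_\psi\circ U$. If $(x,y)$ is a sample for the target $f_\psi$, then $(U^\top x,y)$ is a sample for $f_U$. By equivariance, the expected advantage is the same for every $f_U$. We may therefore draw $U$ uniformly from $\mathcal G$.

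For a block $X=(x_1,\dots,x_S)$ define
$$F(X)=\prod_{p=1}^Se^{i\psi(x_p)},\qquad Z_+(U)=\mathbb E\,F(X)F(UX),\qquad Z_-(U)=\mathbb E\,F(X)\overline{F(UX)} .$$
The blocks are independent, so
$$\langle f_I,f_U\rangle=\tfrac12\mathrm{Re}\big(Z_+(U)^N+Z_-(U)^N\big).$$
By Lemma 1 or Lemma 2 below, there is $c_1>0$ such that $|\langle f_I,f_U\rangle|\le2^{-c_1d}$ except with probability $2^{-c_1\Delta}$. By invariance, the same holds with any element of $\mathcal G$ in place of $I$.

Apply Property 2. Then apply Theorem 3 below to each deterministic procedure, with $\ell=c_1\Delta$, $r=c_1\Lambda$ and $M=2B$. For small $c$, the expected advantage is at most
$$2^{-r/25}+2qTe^{-d}\le e^{-c\Lambda}.\qquad∎$$

It remains to show that almost all transformed targets are nearly orthogonal. The exceptional probability $e^{-cD^2}$ in the next lemma is what lifts the memory bound above the size of the network.

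**Lemma 1 (Rotations).** *Let $\psi$ be non-quadratic and $D$ large. For uniform $U\in O(D)$, we have $|Z_\pm(U)|\le e^{-cD}$ except with probability $e^{-cD^2}$.*

*Proof.* We bound a moment of even order $m\le D/4$.

**Reduction to a Gram matrix.** Let $\mathbf X$ be a $D\times m$ standard Gaussian matrix and $G=\mathbf X^\top\mathbf X$. Let $\mathbf F(\mathbf X)$ be the product of $F$ over the first $m/2$ columns and of $\overline F$ over the others. Then
$$|Z_+(U)|^m=\mathbb E\,\mathbf F(\mathbf X)\mathbf F(U\mathbf X),$$
and the same holds for $Z_-$ with the second factor conjugated. Matrices with the same Gram matrix lie in one $O(D)$-orbit, so $\mathbb E_U\mathbf F(U\mathbf X)=\mathbb E[\mathbf F\mid G]$. Hence
$$\mathbb E_U|Z_\pm|^m\le\mathbb E\big|\mathbb E[\mathbf F\mid G]\big|=\|\nu\|.\tag{5}$$
Here $\|\nu\|$ is the total variation of the complex measure $\nu(\cdot)=\mathbb E[\mathbf F\,1_{G\in\cdot}]$ on symmetric matrices.

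The matrix $G$ is a sum over patches and $\mathbf F$ is a product over patches. So $\nu=\nu_1^{*S}$, where $\nu_1$ is the corresponding measure for one patch, that is, for an $s\times m$ Gaussian matrix $Y$.

**The Fourier transform of one patch.** For independent standard Gaussians $a,b\in\mathbb R^s$, put
$$\rho=\mathbb E_b\sup_{\theta\in\mathbb R^s}\Big|\mathbb E_a\exp i\Big(\psi\big(\tfrac{a+b}{\sqrt2}\big)-\psi\big(\tfrac{a-b}{\sqrt2}\big)+\theta\cdot a\Big)\Big| .$$
We claim that $\rho<1$. Otherwise the supremum equals one for almost every $b$, and it is attained by the Riemann–Lebesgue lemma. The integrand is then constant, so by continuity the difference of the two $\psi$ terms is affine in $a$. Thus all third differences of $\psi$ vanish. By Fréchet's theorem, a continuous function with this property is a polynomial of degree at most two, which we excluded.

Next we use Weyl differencing. The transform $\hat\nu_1(\Theta)$ is the expectation of a product over the columns of $Y$, times $\exp(i\,\mathrm{tr}\,Y\Theta Y^\top)$. Write $|\hat\nu_1(\Theta)|^2$ using two independent copies $(Y_1\pm Y_2)/\sqrt2$ of $Y$. The two quadratic phases differ by $2\,\mathrm{tr}\,Y_1\Theta Y_2^\top$, which is linear in $Y_1$. Given $Y_2$, the expectation therefore factors over the columns of $Y_1$. Each factor is bounded by the supremum above, with $b$ the corresponding column of $Y_2$. These columns are independent, so
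$$|\hat\nu_1(\Theta)|^2\le\rho^m\qquad\text{for every symmetric }\Theta.\tag{6}$$

**From the transform to total variation.** The measure $\nu_1^{*\lceil S/2\rceil}$ has a density bounded in modulus by the Wishart density $\mathsf W$ with $k=s\lceil S/2\rceil$ degrees of freedom. By (6) and Plancherel's theorem, the density of $\nu$ has $L^2$ norm at most $\rho^{m\lfloor S/2\rfloor/2}\|\mathsf W\|_\infty^{1/2}$.

Let $\Omega=\{G\succeq0:\mathrm{tr}\,G\le4Dm\}$. A chi-square tail bound gives $\Pr(G\notin\Omega)\le e^{-Dm/2}$. By Cauchy–Schwarz,
$$\|\nu\|\le e^{-Dm/2}+\rho^{m\lfloor S/2\rfloor/2}\big(\mathrm{vol}(\Omega)\,\|\mathsf W\|_\infty\big)^{1/2}.\tag{7}$$

Put $J=m(m+1)/2$ and $\alpha=(k-m-1)/2>0$. We use the standard formulas [18]
$$\mathsf W(G)=\frac{(\det G)^\alpha e^{-\mathrm{tr}\,G/2}}{2^{km/2}\,\Gamma_m(k/2)},\qquad \int_{G\succeq0}e^{-\lambda\,\mathrm{tr}\,G}\,dG=\lambda^{-J}\,\Gamma_m\big(\tfrac{m+1}2\big),$$
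where $\Gamma_m(t)=\pi^{m(m-1)/4}\prod_{i=0}^{m-1}\Gamma(t-i/2)$. Maximizing over the eigenvalues in the first, and taking $\lambda=J/(4Dm)$ in the second, gives
$$\|\mathsf W\|_\infty=\frac{2^{-J}(\alpha/e)^{\alpha m}}{\Gamma_m(k/2)},\qquad \mathrm{vol}(\Omega)\le\Big(\frac{4eDm}{J}\Big)^J\Gamma_m\big(\tfrac{m+1}2\big).$$
For $\beta\ge1$ we have $\Gamma(\alpha+\beta)/\Gamma(\beta)\ge\Gamma(\alpha+1)\ge(\alpha/e)^\alpha$. It follows that
$$\mathrm{vol}(\Omega)\,\|\mathsf W\|_\infty\le\Big(\frac{4eD}{m+1}\Big)^J\le\Big(\frac{4eD}{m}\Big)^{m^2}.$$

Since $\lfloor S/2\rfloor\ge D/(3s)$, the second term of (7) is at most
$$\exp\Big(\frac{m^2}{2}\log\frac{4eD}{m}-\frac{Dm}{6s}\log\frac1\rho\Big).$$
Take $m=2\lfloor\varepsilon D\rfloor$ for a sufficiently small constant $\varepsilon$. Then (5) and (7) give $\mathbb E_U|Z_\pm|^m\le e^{-2c_2Dm}$ for some $c_2>0$. By Markov's inequality, $|Z_\pm|>e^{-c_2D}$ has probability at most $e^{-c_2Dm}$. ∎

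**Lemma 2 (Permutations).** *Let $\psi$ be coupled and $D$ large. For a uniform permutation matrix $U$, we have $|Z_\pm(U)|\le e^{-cD}$ except with probability $e^{-cD\log D}$.*

*Proof.* Suppose the first two coordinates of a patch are coupled. For $v\in\mathbb R^{s-2}$, let $\kappa(v)$ be the operator norm of the kernel $e^{i\psi(\cdot,\cdot,v)}$ on Gaussian $L^2(\mathbb R)$. Its Hilbert–Schmidt norm is one, so $\kappa(v)\le1$, with equality only if it has rank one. By continuity, rank one forces all mixed differences of $\psi(\cdot,\cdot,v)$ to vanish. This fails on a nonempty open set of $v$, so $\bar\kappa=\mathbb E\kappa(v)<1$.

The products $F(X)$ and $F(UX)$ group the coordinates into old and new patches. Call an old patch *split* if its first two coordinates lie in different new patches. Expose the permutation one pair at a time. Any given $\lfloor S/4\rfloor$ old patches are all unsplit with probability at most $(2/S)^{\lfloor S/4\rfloor}$. Thus at least half are split, except with probability
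$$2^S(2/S)^{\lfloor S/4\rfloor}\le e^{-cD\log D}.$$

Each split patch defines an edge between two new patches. This multigraph has degrees at most $s$, so it has a matching with at least $S/(4s)$ edges. Condition on all coordinates except the first two of each old patch in the matching. Every new patch now contains at most one free coordinate. So $F(UX)$ is a product of unit-modulus functions of single free coordinates.

The conditional expectation therefore factors over the matching, and each factor has modulus at most $\kappa(v_p)$, where $v_p$ is the rest of that old patch. The $v_p$ are independent, so $|Z_\pm|\le\bar\kappa^{S/(4s)}$. ∎

## 6. Learning in Many Passes

This section does not depend on the network. Let $x$ have any distribution, and let $\{f_U\}$ be a measurable family of functions with values in $[-1,1]$. Draw $U$ from a prior $\pi$. Given $U$, the samples $z_t=(x_t,y_t)$ are independent, with $y_t\in\{\pm1\}$ and $\mathbb E[y_t\mid x_t]=f_U(x_t)$.

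**Theorem 3.** *There is an absolute constant $r_0$ with the following property. Let $r_0\le r\le\ell$, and suppose that for every $U$,*
$$\pi\big\{U':|\langle f_U,f_{U'}\rangle|>2^{-r}\big\}\le2^{-\ell}.$$
*Suppose a deterministic procedure with $2^M\ge2$ states makes $q$ passes over $T$ samples, where*
$$qM\le r\ell/200\qquad\text{and}\qquad T\le2^{r/50}.$$
*Then its predictor $h$ satisfies $\mathbb E\langle h,f_U\rangle\le2^{-r/25}$.*

*Proof.* Put $K=2^{\ell/10}$ and $\varepsilon^2=2^{1-r/2}$. For a probability density $g$ with respect to $\pi$, write $f_g=\int f_U\,g(U)\,d\pi$. Expanding the square gives
$$g\le K^5\quad\Longrightarrow\quad\mathbb E f_g^2\le2^{-r}+K^52^{-\ell}\le\varepsilon^2.\tag{8}$$

Under the *null* distribution $\Pr_0$, labels are independent fair signs. The law of a sample given $U$ has density
$$L_U(x,y)=1+yf_U(x)\le2$$
with respect to the null.

**Parallel runs.** Fix $0\le j\le q$, a position $t$, and a vector $v$ of $j$ states. Starting from $v$, feed $z_{t+1},z_{t+2},\dots$ simultaneously to the transition maps of passes $1,\dots,j$. Let $V_\tau$ be the vector of states after position $\tau$, and let $p_\tau(v')=\Pr_0(V_\tau=v')$.

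Define a truncated likelihood ratio by $Q_t=1$ and
$$Q_{\tau+1}(v';U)=\mathbb E_0\big[\bar Q_\tau(V_\tau;U)\,L_U(z_{\tau+1})\ \big|\ V_{\tau+1}=v'\big],\qquad \bar Q=Q\,1_{Q\le K}.\tag{9}$$
Set $Q=0$ at states of null probability zero. The functions $p$ and $Q$ depend on $(j,t,v)$, and always $Q\le2K$.

We say the run *overflows* at $\tau$ if $Q_\tau(V_\tau;U)>K$. Induction on $\tau$ gives
$$\Pr(V_\tau=v',\ \text{no overflow before }\tau\mid U)=p_\tau(v')\,Q_\tau(v';U).\tag{10}$$

Call $v'$ *heavy* at $\tau$ if $\pi\{U:Q_\tau(v';U)>K\}\ge K^{-4}$. Lemma 3 below shows that a heavy state satisfies
$$p_\tau(v')\le2^{-3qM}K^{-4}.\tag{11}$$

**The first overflow.** In the actual execution, let $V^j_t$ be the vector of states of passes $1,\dots,j$ at position $t$. The parallel run started from $V_t^j$ reproduces the later vectors $V^j_\tau$. Say that the triple $(j,t,\tau)$ overflows if this run overflows at $\tau$. A triple with $j=0$ never does, because then $Q=1$.

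We bound the probability that a given $(j,t,\tau)$ is the lexicographically first triple to overflow. Consider the *transcript*
$$(v,v',v'')=(V^j_0,V^j_t,V^j_\tau).$$
The first entry of $v$ is the fixed initial state. Its other entries are the final states of passes $1,\dots,j-1$. By induction on the passes, a given transcript occurs exactly when the following three conditions hold.

1. The parallel run of $j$ passes on $z_1,\dots,z_t$ takes $v$ to $v'$.
2. The parallel run of $j$ passes on $z_{t+1},\dots,z_\tau$ takes $v'$ to $v''$.
3. The parallel run of $j-1$ passes on $z_{\tau+1},\dots,z_T$ takes the first $j-1$ entries of $v''$ to the last $j-1$ entries of $v$.

These conditions concern disjoint sets of samples. Let $p^{(1)},p^{(2)},p^{(3)}$ be their null probabilities. Exactly one transcript occurs, so
$$\sum_{\text{transcripts}}p^{(1)}p^{(2)}p^{(3)}=1.\tag{12}$$

Suppose $(j,t,\tau)$ is the first overflow. Run 1 does not overflow, since it is empty or starts at position $0<t$. Run 3 does not overflow, since it uses fewer passes. Run 2 overflows for the first time at its end.

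For a fixed transcript and fixed $U$, each of these requirements involves only the samples of its own run. By independence and (10), their joint probability is at most
$$Kp^{(1)}\cdot2Kp^{(2)}1\{Q_\tau(v'';U)>K\}\cdot Kp^{(3)},$$
where $Q$ belongs to run 2.

Integrate over $U$ and sum over transcripts. By (12), those in which $v''$ is not heavy contribute at most $2K^3\cdot K^{-4}$. There are at most $2^{3qM}$ transcripts, so by (11) the heavy ones also contribute at most $2K^3\cdot K^{-4}$.

There are at most $qT^2$ triples, and $q\le\ell^2$. For large $r_0$ we conclude that
$$\Pr(\text{some triple overflows})\le4qT^2/K\le2^{-\ell/20}.\tag{13}$$

**The predictor.** For a fixed $h$, let $E_h=\{U:\langle h,f_U\rangle>\varepsilon\}$. Then $\pi(E_h)<K^{-5}$. Otherwise the normalized indicator of $E_h$ would contradict (8), by Cauchy–Schwarz.

The pair $(V^q_0,V^q_T)$ determines $h$. Apply (10) to the run of all $q$ passes from position zero, and sum over consistent pairs as in (12). The probability that nothing overflows and $U\in E_h$ is at most $K\cdot K^{-5}$. With (13), this gives
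$$\mathbb E\langle h,f_U\rangle\le\varepsilon+2^{-\ell/20}+K^{-4}\le2^{-r/25}.\qquad∎$$

The theorem extends to randomized procedures by fixing their randomness. Distinct parities are orthogonal, so the choice $r=\ell=n$ gives the following.

**Corollary 1.** *For large $n$, an algorithm that makes $q$ passes over at most $2^{n/50}$ uniform examples, with at most $n^2/(200q)$ bits of memory, recovers a uniformly random $n$-bit parity with probability at most $2^{-n/25}$.*

We finish with the estimate used above. It concerns one parallel run from a fixed starting vector, so no sample is reused.

**Lemma 3.** *Every heavy state satisfies (11).*

*Proof.* Let $v'$ be heavy at $\tau$, and fix the set $H=\{U:Q_\tau(v';U)>K\}$. Along the run under the null, define
$$a_i=\frac1{\pi(H)}\int_HQ_i(V_i;U)\,d\pi .$$
Define $\bar a_i\le a_i$ in the same way from $\bar Q_i$. Put $k=\lfloor r/4\rfloor$. By (9) and Jensen's inequality,
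$$\mathbb E_0a_{i+1}^k\le\mathbb E_0\Big(\frac1{\pi(H)}\int_H\bar Q_i(V_i;U)\,L_U(z_{i+1})\,d\pi\Big)^k.$$

Condition on $V_i$, which is independent of $z_{i+1}=(x,y)$. If $\bar a_i<1$, the expression in parentheses is at most $2$. Otherwise it equals $\bar a_i(1+yf_g(x))$, where
$$g=\frac{1_H\bar Q_i}{\pi(H)\,\bar a_i}\le K^5 .$$
Odd powers of $y$ average to zero, so (8) gives $\mathbb E_0(1+yf_g)^k\le1+2^k\varepsilon^2$. Thus
$$\mathbb E_0a_{i+1}^k\le(1+2^{1-r/4})\,\mathbb E_0a_i^k+2^k.$$

Since $a_t=1$ and $T\le2^{r/50}$, we obtain $\mathbb E_0a_\tau^k\le2(1+T2^k)\le2^r$. On the event $V_\tau=v'$ we have $a_\tau>K$. Hence
$$p_\tau(v')\le2^rK^{-k}\le2^{\,r+\ell/10-r\ell/40}.$$
As $3qM\le3r\ell/200$ and $r\le\ell$, this implies (11) once $r\ge150$. ∎

## 7. Discussion and Implication

Theorem 2(a) is close to the limit of what symmetry and memory can show. Suppose $\psi$ is Lipschitz. Then $\|f_U-f_{U'}\|_{L^2}\le Cd\|U-U'\|_{\mathrm{op}}$, so a net of $\exp(O(D^2\log d))$ rotations approximates every $f_U$ within $0.1$.

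By Hoeffding's inequality, $O(D^2\log d)$ samples suffice to select a net point with constant advantage. These samples can be stored with $O(\log d)$ bits per coordinate. Alternatively, the net points can be tested one at a time on fresh samples, using $O(D^2\log d)$ bits. Either procedure becomes equivariant if it first applies a uniformly random rotation.

The first procedure shows that for $D\ge\sqrt d$ the memory budget $dD^2$ is optimal up to a factor $\log^2d$. It also shows why equivariance alone stops near $d^2$ samples. The second shows that for $\log d\le D\le\sqrt d$ the exponent $D^2$ in the sample bound is optimal up to a factor $\log d$. In that range, equivariant training with limited memory does little better than exhaustive search. This makes precise the concern about the search space raised in [1].

The results have several limitations.

- The lower bound needs finite precision, since one exact real number could store the whole data set. The requirement is mild: for one epoch on $O(d^2)$ fully connected weights, the perturbation may be as small as $2^{-cd}$.
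- Epochs use a fixed order. We do not treat reshuffling.
- The tasks have non-overlapping patches and an oscillating output. They show that stride can be necessary, not that it is necessary on natural images.
- Theorem 1 trains only the strided filter, and its exponent is not optimized.
- We study untied networks. A unit-stride implementation that keeps the ties trains exactly as the strided network does.

## 8. A Toy Example

Consider images with $d=4n$ pixels and the $2\times2$ filter $w^*=\frac12(1,1,-1,-1)$ at stride two. The target is the cosine of the total rectified edge response. Take $b=\lceil46\log_2n\rceil$ bits of precision. If the stored filter is normalized when read, this meets the round-off requirement of Theorem 1 in both kinds of arithmetic.

The non-striding architecture has $O(D^2)$ weights. With a constant number of optimizer buffers, Property 1 gives it memory $O(D^2\log d)$. Theorems 1 and 2 yield the following table, where the last row takes $n$ to be a square.

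| Network | First-layer weights | Training | Epochs | Samples for constant advantage |
|---|---|---|---|---|
| Strided | $4$ | SGD, either arithmetic | $1$ | at most $n^{38}$ |
| Non-striding, $S=n$ | $d^2/4$ | SGD, perturbed arithmetic | up to $cd/\log d$ | at least $e^{cd}$ |
| Non-striding, $S=\sqrt n$ | $d$ | SGD or Adam, rounded arithmetic | up to $c\log d$ | at least $e^{c\sqrt d\log d}$ |

All three networks represent the target exactly. The lower bounds hold whether the later layers are trained or fixed at their correct values. When they are fixed, the architectures differ only in the constraint $W=I_S\otimes w^\top$.

## 9. Conclusion

Stride can be removed from a trained network, but removing it before training can raise the sample complexity of SGD from polynomial to exponential. Untying the weights forces the learner to handle every rotation of the target, and the untied weights are too few to store what that requires. The proof rests on a memory–sample bound for many passes, which applies to any large family of nearly orthogonal targets.
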